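# Fitness, Cycles and Chaos of Functional Replicators in a Static Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an agent that is retrained on its own labels climb a fitness landscape? We answer this question for the turnover dynamics of Ariosto *et al.*, in which a regularized logistic classifier is refitted on fresh, self-labeled batches. The data come from a fixed mixture of isotropic Gaussians of common variance, and dimension and batch size diverge proportionally. At infinite regularization, we find an explicit fitness function and prove that the agent's alignment with the centroids always converges. At every finite positive regularization and every batch ratio, the dynamics can instead be programmed. For a suitable mixture, and after a warm start of any prescribed size, the direction of the alignment slowly follows any chosen vector field compatible with label symmetry, to any accuracy. Centroids in a plane suffice for a classifier that rotates forever, and centroids in four dimensions suffice for chaos.

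---

Whether evolution makes progress is one of the oldest questions about replicating systems. Under selection alone, Fisher's fundamental theorem provides a quantity that never decreases [1]. Once replication is imperfect, the answer depends on how errors are made. Akin and Hofbauer showed that special mutation rates preserve a gradient structure, whereas others allow sustained oscillations [2,3]. Competing species can even display arbitrary dynamics [4].

Ariosto, Garnier-Brun, Saglietti and Straziota recently introduced replicators of a different kind [5]. Their agent labels a fresh batch of data, is refitted on these labels, and repeats. A labeling rule that survives this turnover is called a *functional replicator*. The authors argue that the iteration need not descend any global potential. Yet the replicators they compute are all fixed points of a scalar map, which cannot reveal whether such a potential is really missing. We therefore ask: *Can a self-labeling agent keep changing its mind in an environment that never changes?*

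There are reasons to expect that it cannot. On a single reused batch, or with infinitely many samples, labeling and refitting are the two halves of an alternating minimization, as in classification EM [6]. The recursions derived for finite fresh batches have served to study how performance improves or degrades [7–10]. Cycles and chaos do occur in learning, but familiar examples rely on large gradient steps [11], competing players [12] or data that react to the learner [13]. None of these ingredients is present here.

In this work, we show that the answer is decided by the regularization. When it is infinite, the turnover has a hidden fitness function at every batch ratio. When it is finite, suitable environments make the agent approximate any flow allowed by symmetry. To our knowledge, neither statement was previously available for self-training on finite fresh batches.

***Agent and environment.—*** Samples $\boldsymbol x\in\mathbb R^N$ are drawn from $\mathcal N(\mu,\sigma^2\mathbf I_N)$. The centroid $\mu$ has a law $\nu$ on a fixed $k$-dimensional subspace, which we identify with $\mathbb R^k$. Ref. [5] solves a case with $k=1$ and simulates multiclass agents with $k=2$. Our agent always has two labels.

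At time $t$, the agent receives $P=\alpha N$ fresh samples, assigns them the labels $y^j=\operatorname{sign}(\boldsymbol w_t\cdot\boldsymbol x^j)$, and minimizes the cross-entropy with a ridge penalty of strength $\lambda$. Measuring data in units of $\sigma$ and weights in units of $\sqrt N/\sigma$, the update of Ref. [5] becomes

$$
\boldsymbol w_{t+1}=\arg\min_{\boldsymbol w}\ \frac1P\sum_{j=1}^P\ell(y^j\,\boldsymbol w\cdot\boldsymbol x^j)+\frac\kappa2|\boldsymbol w|^2,
\qquad \kappa=\frac{\lambda}{\alpha\sigma^2}, \tag{1}
$$

with $\ell(x)=\log(1+e^{-x})$. We use these units throughout.

Split the weights into their components along and orthogonal to $\mathbb R^k$, and set $v_t=\boldsymbol w_t^\parallel/|\boldsymbol w_t^\perp|$. The alignment of Ref. [5] is now the vector $\phi_t=v_t/\sqrt{1+|v_t|^2}$. An agent in state $v$ produces the label

$$
y=\operatorname{sign}(v\cdot\xi+g),
$$

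where $\xi\sim\nu*\mathcal N(0,\mathbf I_k)$ is the latent part of the sample and $g$ is an independent standard Gaussian.

***The turnover map.—*** The new weights have a latent part $m\in\mathbb R^k$, a component $R$ along the old $\boldsymbol w^\perp$, and a remainder of norm $s$. Thus $R$ measures inherited noise and $s$ measures fresh noise.

For $\tau>0$, let $D(x)\in(0,1)$ solve $D=1/(1+e^{x+\tau D})$. With $h$ another independent standard Gaussian, put $c=y(m\cdot\xi+Rg)+sh$. The saddle-point equations are

$$
\begin{aligned}
\kappa m&=\mathbb E[y\,\xi\,D(c)], & \kappa R&=\mathbb E[y\,g\,D(c)],\\
\frac1{\alpha\tau}-\kappa&=-\mathbb E[D'(c)], & \frac{s^2}{\alpha\tau^2}&=\mathbb E[D(c)^2].
\end{aligned}\tag{2}
$$

**Proposition 1.** *Let $\nu$ have a finite second moment and let $0<\alpha,\kappa<\infty$. Eq. (2) has a unique solution with $s,\tau>0$. The map*

$$
f(v)=\frac{m}{\sqrt{R^2+s^2}} \tag{3}
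$$

*is jointly continuous in $v,\alpha,\kappa$ and $\nu$, the last for the Wasserstein distance $W_1$. As $N\to\infty$, $v_{t+1}-f(v_t)\to0$ in probability, uniformly for $v_t$ in compact sets.*

The proposition extends the map of Ref. [5] to arbitrary centroids. Its proof follows the Gaussian comparison method used for iterative algorithms in Ref. [9]. It is given in the End Matter, together with the other deferred proofs. From now on, an *orbit* is a trajectory of the limiting map.

***A hidden fitness.—*** Define

$$
p(v)=\mathbb E[y\,\xi],\qquad e(v)=\mathbb E[y\,g]>0 .
$$

As $\lambda\to\infty$, the map $f$ converges uniformly to

$$
f_\infty(v)=\frac{p(v)}{W(v)},\qquad W=\sqrt{e^2+1/\alpha}. \tag{4}
$$

This is the multidimensional version of the averaging rule of Ref. [7]. Without the sampling noise $1/\alpha$, it is the power iteration for $L_1$ principal components, which is monotone by a convexity argument [14]. We show that the noise can be absorbed into the function being climbed,

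$$
\mathcal F(v)=\frac12|p(v)|^2+\int_0^{e(v)}\sqrt{x^2+1/\alpha}\;dx. \tag{5}
$$

**Theorem 1.** *Consider any mixture with finitely many centroids and any $\alpha>0$. Let $v'=f_\infty(v)$, and let $y,y'$ be the labels given by $v,v'$ to the same $(\xi,g)$. Then*

$$
\mathcal F(v')-\mathcal F(v)\ \ge\ \frac12|p(v')-p(v)|^2+2W(v)\,\mathbb E\big[\,|v'\cdot\xi+g|\,\mathbf 1_{y'\ne y}\big]. \tag{6}
$$

*The fitness increases strictly unless $v'=v$, and every orbit of $f_\infty$ converges to a fixed point.*

To obtain Eq. (6), write $p'=p(v')$ and $e'=e(v')$. The integral in Eq. (5) is convex in $e>0$, so the gain is at least

$$
\tfrac12|p'-p|^2+p\cdot(p'-p)+W(e'-e).
$$

Since $p=Wv'$, the last two terms equal $W\,\mathbb E[(y'-y)(v'\cdot\xi+g)]$. This is the last term of Eq. (6), because $y'$ is the sign of $v'\cdot\xi+g$.

Eq. (6) plays the role of Fisher's theorem, with the gain in fitness controlled by the amount of relabeling. It concerns the order parameters and does not assert detailed balance for the weights.

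***Replicators that never settle.—*** One might hope to correct Eq. (5) for finite regularization. Our main result rules this out. Write $v_t=r_tu_t$, with $u_t$ on the unit sphere $S^{k-1}$. Exchanging the two labels gives $f(-v)=-f(v)$, so any vector field $X$ describing the motion of $u_t$ must be *odd*, $X(-u)=-X(u)$. On slow timescales this is the only constraint.

**Theorem 2.** *Fix $\alpha,\lambda,\sigma\in(0,\infty)$, $k\ge2$, $\delta\in(0,1)$, and a continuous odd tangent vector field $X$ on $S^{k-1}$. There exist an equal-weight mixture with finitely many centroids in $\mathbb R^k$, a radius $r^\star>0$, a step $\Delta\in(0,\delta)$ and a time $t_0$ with the following property. Every orbit of $f$ with $\delta\le|v_0|\le1/\delta$ satisfies*

$$
|r_t-r^\star|<\delta,\qquad \big|u_{t+1}-u_t-\Delta\,X(u_t)\big|<\delta\Delta \tag{7}
$$

*for all $t\ge t_0$. Orbits with $|v_0|=r^\star$ satisfy Eq. (7) for all $t\ge0$. These conclusions persist under sufficiently small changes of the centroids, their weights, and $\alpha,\lambda,\sigma$.*

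The agent thus keeps a nearly constant degree of alignment with the environment, while the feature it classifies follows an Euler scheme for $\dot u=X(u)$. The proof also gives Eq. (7) for the stochastic dynamics (1), over any fixed number of steps, with probability tending to one as $N\to\infty$.

**Corollary.** *For all $\alpha,\lambda,\sigma\in(0,\infty)$:*

*(a) There is a finite mixture with centroids in a plane for which an open set of orbits rotates forever, the angle eventually advancing by between $\Delta/2$ and $2\Delta$ at each step, for some small $\Delta>0$. In this environment, no continuous function of $v$ increases strictly along all nonstationary steps.*

*(b) There is a finite mixture with centroids in four dimensions for which $f$ has positive topological entropy on a compact forward-invariant set.*

The rotating replicator of (a) reverses its alignment vector again and again, without any help from finite-size fluctuations.

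Theorem 2 is an existence result. Its environments depend on $\alpha,\lambda,\sigma$ and contain many widely spread centroids, and we do not bound their number or the period of the motion. The warm start $\delta$ is arbitrarily small but independent of $N$, so we make no claim about ignition from an alignment of order $N^{-1/2}$. Some slowness is unavoidable: in a fixed environment and at fixed $\alpha$, the long-time average of $|v_{t+1}-v_t|^2$ is $O(1/\lambda)$ (End Matter).

***Origin of the circulation.—*** By Eq. (3), the next state depends on $R$ and $s$ only through $R^2+s^2$. The agent cannot tell inherited from fresh noise when it labels. It does distinguish them when it fits, because only $R$ is correlated with the current labels.

We exploit this mismatch near a rotation-invariant environment, which has a whole sphere of replicators. A perturbation of size $\varepsilon$ can be chosen to exert no direct force along this sphere, while shifting the balance between $R$ and $s$ by a prescribed amount $\varepsilon F(u)$. The same perturbation can be made to exert a prescribed force $\varepsilon\nabla G(u)$ per unit of that shift. After adding an ordinary potential $\Phi$ at second order, the drift is proportional to

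$$
\varepsilon^2\,(\nabla\Phi+F\,\nabla G). \tag{8}
$$

Such a field circulates wherever $\nabla F$ and $\nabla G$ are not parallel, and fields of this form are uniformly dense. The heart of the proof is that $F$ and $G$ can be chosen independently, at every finite $\alpha$ and $\lambda$.

***Conclusion.—*** In the high-dimensional limit, functional replicators in an isotropic Gaussian mixture always climb a fitness landscape at infinite regularization. Finite regularization and finite fresh batches together remove this guarantee, to the point that a static environment can impose any slow symmetric flow on a single linear agent. The absence of a global potential anticipated in Ref. [5] is therefore real, although it does not follow from self-generated targets alone. It remains open how few centroids can sustain a cycle, and whether multiclass agents or interacting populations have a fitness at infinite regularization.

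### References

[1] R. A. Fisher, *The Genetical Theory of Natural Selection* (Clarendon, 1930).

[2] E. Akin, *The Geometry of Population Genetics* (Springer, 1979).

[3] J. Hofbauer, The selection mutation equation, J. Math. Biol. **23**, 41 (1985).

[4] S. Smale, On the differential equations of species in competition, J. Math. Biol. **3**, 5 (1976).

[5] S. Ariosto, J. Garnier-Brun, L. Saglietti, and D. Straziota, Spontaneous and collective learning in a minimal agent-environment model, arXiv:2509.23212.

[6] G. Celeux and G. Govaert, A classification EM algorithm for clustering and two stochastic versions, Comput. Stat. Data Anal. **14**, 315 (1992).

[7] S. Oymak and T. C. Gulcu, Statistical and algorithmic insights for semi-supervised learning with self-training, arXiv:2006.11006.

[8] T. Takahashi, The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data, arXiv:2205.07739.

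[9] K. A. Chandrasekher, A. Pananjady, and C. Thrampoulidis, Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective, arXiv:2109.09859.

[10] M. Wu, A. Y. Yang, and Q. Sun, Why self-training helps and hurts: Denoising vs. signal forgetting, arXiv:2602.14029.

[11] S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa, Gradient descent on logistic regression with non-separable data and large step sizes, arXiv:2406.05033.

[12] G. P. Andrade, R. Frongillo, and G. Piliouras, Learning in matrix games can be arbitrarily complex, COLT (2021).

[13] G. Piliouras and F.-Y. Yu, Multi-agent performative prediction: From global stability and optimality to chaos, EC (2023).

[14] N. Kwak, Principal component analysis based on L1-norm maximization, IEEE Trans. Pattern Anal. Mach. Intell. **30**, 1672 (2008).

[15] C. Thrampoulidis, S. Oymak, and B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, COLT (2015).

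[16] P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. **16**, 531 (2005).

[17] J. Nash, $C^1$ isometric imbeddings, Ann. Math. **60**, 383 (1954).

[18] A. Chern, F. Knöppel, U. Pinkall, and P. Schröder, Inside fluids: Clebsch maps for visualization and processing, ACM Trans. Graph. **36**, 142 (2017).

[19] S. Smale, Differentiable dynamical systems, Bull. Amer. Math. Soc. **73**, 747 (1967).

## End Matter

We write $\gamma$ for the standard Gaussian density and $\langle\cdot\rangle$ for the average over $g$ and $h$. The function $D$ is the inverse of $x=\log\frac{1-D}{D}-\tau D$. It is real analytic and decreasing, with $D\le e^{-x}$, and

$$
D'=-\frac{D(1-D)}{1+\tau D(1-D)},\qquad \partial_\tau D=DD',\qquad D(-\tau-x)=1-D(x). \tag{9}
$$

Consequently, $D$ and each of its derivatives in $(x,\tau)$ are $O(\min\{1,e^{-x}\})$, locally uniformly in $\tau$.

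### Derivation of the turnover map

*The limiting problem.—* For an integrable random variable $c$ and $K\ge0$, let

$$
\Lambda(c,K)=\inf\{\mathbb E\,\ell(c+d):\ \mathbb E\,d^2\le K^2\}.
$$

This functional is jointly convex. It depends only on the law of $c$, since $d$ may be replaced by $\mathbb E[d\,|\,c]$. As $\ell$ is 1-Lipschitz, it is 1-Lipschitz both in $K$ and in that law for $W_1$. With $c=y(m\cdot\xi+Rg)+sh$, the function

$$
\mathcal E(m,R,s)=\Lambda(c,s/\sqrt\alpha)+\tfrac\kappa2\big(|m|^2+R^2+s^2\big),\qquad s\ge0,
$$

is therefore strongly convex. It is continuous in $(v,\nu,\alpha,\kappa)$, because $v\cdot\xi+g\neq0$ almost surely. Hence its unique minimizer is continuous in these parameters.

For $s>0$, the optimal $d$ minimizes $\ell(c+d)+d^2/2\tau$ pointwise, which gives $d=\tau D(c)$. This quantity increases from $0$ to $\infty$ with $\tau$, so the constraint fixes $\tau$ uniquely through the last equation of (2). The envelope theorem and $\mathbb E[hD(c)]=s\,\mathbb E D'(c)$ show that $\nabla\mathcal E=0$ is equivalent to the other three equations. Finally,

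$$
\partial_s\mathcal E=s\big(\kappa-\mathbb E D'(c)\big)-\sqrt{\mathbb E D(c)^2/\alpha}
$$

is negative for small $s$, so the minimizer has $s>0$.

*Convergence.—* We use the convex Gaussian min-max theorem [15]. Let the matrix $Z$ and the vectors $\boldsymbol h,\boldsymbol h'$ have independent standard Gaussian entries, and let $\Psi$ be continuous. Over compact sets, define

$$
\begin{aligned}
V&=\min_{\tilde{\boldsymbol w}}\max_{\boldsymbol\zeta}\ \boldsymbol\zeta\cdot Z\tilde{\boldsymbol w}+\Psi(\tilde{\boldsymbol w},\boldsymbol\zeta),\\
V'&=\min_{\tilde{\boldsymbol w}}\max_{\boldsymbol\zeta}\ |\tilde{\boldsymbol w}|\,\boldsymbol h\cdot\boldsymbol\zeta+|\boldsymbol\zeta|\,\boldsymbol h'\cdot\tilde{\boldsymbol w}+\Psi(\tilde{\boldsymbol w},\boldsymbol\zeta).
\end{aligned}
$$

Then $\mathbb P(V<x)\le2\,\mathbb P(V'\le x)$. If the sets are convex and $\Psi$ is convex-concave, also $\mathbb P(V>x)\le2\,\mathbb P(V'\ge x)$.

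Let the current state tend to $v$ as $N\to\infty$, and write $\boldsymbol w=(m,R,\tilde{\boldsymbol w})$. The margins in Eq. (1) are $y^j(m\cdot\xi^j+Rg^j)+(Z\tilde{\boldsymbol w})_j$, where $Z$ is standard Gaussian and independent of all $(\xi^j,g^j)$. Fix $(m,R)$, restrict $s=|\tilde{\boldsymbol w}|$ to a compact interval, and use $\ell(x)=\max_{\zeta\in[-1,0]}[\zeta x-\ell^*(\zeta)]$.

In $V'$, the best direction for $\tilde{\boldsymbol w}$ is $-\boldsymbol h'$, whatever $\boldsymbol\zeta$ is. Writing

$$
-s|\boldsymbol h'||\boldsymbol\zeta|=\min_{|\boldsymbol d|\le s|\boldsymbol h'|}\boldsymbol\zeta\cdot\boldsymbol d
$$

and exchanging the optimizations over $\boldsymbol\zeta$ and $\boldsymbol d$ turns the loss term into $\Lambda(c_P,s|\boldsymbol h'|/\sqrt P)$. Here $c_P$ has the empirical law of $y^j(m\cdot\xi^j+Rg^j)+sh_j$. By the law of large numbers and the Lipschitz properties of $\Lambda$, the auxiliary objective converges to $\mathcal E$ in probability, locally uniformly.

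The minimizer of Eq. (1) obeys $\kappa|\boldsymbol w|^2\le2\log2$. On this ball, the objective is Lipschitz in $(m,R)$ with a constant that is bounded with high probability. A finite net in $(m,R)$ and the first comparison inequality show that, outside any neighborhood of the minimizer of $\mathcal E$, the objective exceeds $\min\mathcal E$ by a positive constant with high probability. The second inequality, applied to a ball in $\tilde{\boldsymbol w}$, bounds its minimum by $\min\mathcal E+o(1)$. Hence $(m,R,|\tilde{\boldsymbol w}|)$ converges to the minimizer of $\mathcal E$. Since the convergent sequence of states was arbitrary, Proposition 1 follows. ∎

### Infinite regularization

By Eq. (2), $m,R,s,\tau$ are $O(1/\kappa)$ uniformly in $v$. Since $|D(c)-\frac12|\le(|c|+\tau)/4$ and $|D'|\le\frac14$, the same equations give

$$
2\kappa\,(m,R,s)=(p,e,\alpha^{-1/2})+O(1/\kappa).
$$

Thus $f=f_\infty+O(1/\kappa)$ uniformly.

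To finish the proof of Theorem 1, let $\psi(v)=\mathbb E|v\cdot\xi+g|$. Then

$$
p=\nabla\psi,\qquad e=\psi-v\cdot p=2\,\mathbb E\gamma(v\cdot\xi),\qquad \nabla^2\psi=2\,\mathbb E[\gamma(v\cdot\xi)\,\xi\xi^{\top}]\succ0 .
$$

It follows that $\nabla e=-(\nabla^2\psi)v$ and $\nabla\mathcal F(v)=W\,(\nabla^2\psi)(v'-v)$. After one step, orbits lie in the ball $|v|\le\sqrt\alpha\,\mathbb E|\xi|$, where $\nabla^2\psi$ is bounded above and below. There Eq. (6) gives

$$
\mathcal F(v')-\mathcal F(v)\ \ge\ c_1|v'-v|^2\ \ge\ c_2|\nabla\mathcal F(v)|\,|v'-v| \tag{10}
$$

with $c_1,c_2>0$.

For a finite mixture $\mathcal F$ is real analytic, since given the centroid, $v\cdot\xi+g$ is Gaussian with mean $v\cdot\mu$ and variance $1+|v|^2$. A bounded sequence whose steps satisfy Eq. (10) for an analytic function converges [16]. Its limit is a fixed point by continuity. ∎

For large finite $\kappa$, the first inequality in Eq. (10) holds with $v'=f(v)$, up to an error $O(1/\kappa)$ and on a slightly larger ball. Summing over time gives the bound on the mean squared step quoted in the main text.

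### A sphere of replicators

We now prove Theorem 2, with $\alpha$ and $\kappa$ fixed. Start from the rotation-invariant density

$$
\nu_L(\mu)\propto(1+|\mu|^2/L^2)^{-(k+8)/2},
$$

which has seven finite moments.

For $v=ru$, we seek a solution of Eq. (2) with $m=au$, and we put $\theta=(a,R,s,\tau)$. The label and margin then depend on $\xi$ only through $z=u\cdot\xi$, namely $y=\operatorname{sign}(rz+g)$ and $c=y(az+Rg)+sh$. Define the odd function $A(z)=\langle yD(c)\rangle$ and the even functions

$$
\begin{gathered}
B_0=-\int_z^\infty A,\qquad B_1=zA,\qquad B_2=\langle ygD(c)\rangle,\\
B_3=-\langle D'(c)\rangle,\qquad B_4=\langle D(c)^2\rangle .
\end{gathered}\tag{11}
$$

If $y\neq\operatorname{sign}z$, then $r|z|\le|g|$. For $a,r>0$ this gives

$$
c\ \ge\ a|z|-(2a/r+|R|)\,|g|-s|h|, \tag{12}
$$

so all these functions decay exponentially in $|z|$.

The component of Eq. (2) orthogonal to $u$ holds by symmetry. The remaining equations are

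$$
\mathbb E B_i(u\cdot\xi)-\Gamma_i(\theta)=0,\quad i=1,\dots,4,\qquad
\Gamma=\Big(\kappa a,\ \kappa R,\ \frac1{\alpha\tau}-\kappa,\ \frac{s^2}{\alpha\tau^2}\Big). \tag{13}
$$

**Lemma 1.** *There are $L$ and a compact interval $\mathcal I\subset(0,\infty)$ containing $[\delta,1/\delta]$ such that, for $r\in\mathcal I$, Eq. (13) has a solution $\theta_0(r)$ with $a,s,\tau>0$ and invertible Jacobian in $\theta$. The radial map $f_0(r)=a/\sqrt{R^2+s^2}$ sends $\mathcal I$ into its interior and satisfies $|f_0'|\le1/4$.*

*Proof.* Put $\beta=L^{-1/3}$, $(a,R,s)=\beta(\hat a,\hat R,\hat s)$ and $\hat z=\beta z$. Let $\bar p$ be the density of $u\cdot\mu/L$, which is bounded, continuous and independent of $L$. The density of $\hat z$ is $\beta^2\pi_\beta$, where $\pi_\beta(\hat z)=\langle\bar p(\beta^2\hat z-\beta^3h)\rangle$ converges boundedly to $p_0=\bar p(0)>0$. Eq. (13) becomes

$$
\begin{aligned}
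\kappa\hat a&=\int\hat zA\,\pi_\beta\,d\hat z, &\kappa\hat R&=\beta\int B_2\,\pi_\beta\,d\hat z,\\
\frac1{\alpha\tau}-\kappa&=\beta^2\int B_3\,\pi_\beta\,d\hat z, &\frac{\hat s^2}{\alpha\tau^2}&=\int B_4\,\pi_\beta\,d\hat z ,
\end{aligned}
$$

with $y=\operatorname{sign}(r\hat z+\beta g)$ and $c=y(\hat a\hat z+\beta\hat Rg)+\beta\hat sh$.

As $\beta\to0$, the right-hand sides converge in $C^1$ on compact subsets of $\{\hat a,\hat s,\tau,r>0\}$. For the values and the derivatives in $(\hat a,\hat R,\hat s,\tau)$, this follows from $c\to\hat a|\hat z|$ and dominated convergence, using Eqs. (9) and (12). A derivative in $r$ only produces a boundary term at $g=-r\hat z/\beta$. That term carries the factor $(\hat z/\beta)\gamma(r\hat z/\beta)$ and integrates to $O(\beta)$.

With $I_1=\int_0^\infty xD\,dx$ and $I_2=\int_0^\infty D^2dx$, the limiting system is

$$
\hat R=0,\qquad \frac1{\alpha\tau}=\kappa,\qquad \kappa\hat a=\frac{2p_0I_1(\tau)}{\hat a^2},\qquad \frac{\hat s^2}{\alpha\tau^2}=\frac{2p_0I_2(\tau)}{\hat a}.
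$$

It is triangular and has a nondegenerate solution that does not depend on $r$. By the implicit function theorem, on any compact interval of positive $r$, the solution persists for large $L$ and $f_0$ converges in $C^1$ to the constant $\sqrt{I_1/(\tau I_2)}$. Choose $\mathcal I$ with this constant in its interior, and then take $L$ large. ∎

From now on $L$ is fixed. Let $r^\star$ be the fixed point of $f_0$, let $\theta^\star=\theta_0(r^\star)$, and let $J$ be the Jacobian of Eq. (13) there.

### Programming the environment

In this section everything is evaluated at $(\theta^\star,r^\star)$, and stars are omitted. The direction $\eta=(0,s,-R,0)$ in $\theta$-space trades fresh for inherited noise. To first order it leaves both $a$ and $q=R^2+s^2$ unchanged. Define the sixth even function

$$
B_5=(s\,\partial_R-R\,\partial_s)B_0 .
$$

**Lemma 2.** *The functions $B_0,\dots,B_5$ are linearly independent.*

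*Proof.* Put $\bar D(x)=\langle D(x+sh)\rangle$ and $b=a-Rr$. At the fixed point $r=a/\sqrt q$, so $b>0$ because $s>0$. Gaussian integration by parts, including the jump of $y$ at $g=-rz$, gives

$$
\begin{aligned}
\tilde B_2:=B_2+RB_3&=\gamma(rz)\big[\bar D(bz)+\bar D(-bz)\big],\\
\partial_RA&=R\langle yD''(c)\rangle+\gamma(rz)\big[\bar D'(bz)-\bar D'(-bz)\big],\\
\partial_sA&=s\langle yD''(c)\rangle .
\end{aligned}
$$

Therefore

$$
B_5'(z)=s\,\gamma(rz)\big[\bar D'(bz)-\bar D'(-bz)\big]. \tag{14}
$$

As $z\to+\infty$, we have $\tilde B_2\sim\gamma(rz)$ and $B_5=O(\gamma(rz)/z)$. Moreover $B_5\not\equiv0$. Indeed, $\bar D'$ is symmetric about $-\tau/2$ by Eq. (9). If it were also even it would be $\tau$-periodic, which is impossible for a nonzero integrable function. So $\tilde B_2$ and $B_5$ are independent.

Now suppose that

$$
c_0B_0+c_1B_1+c_2\tilde B_2+c_3B_3+c_4B_4+c_5B_5=0 .
$$

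Let $z\to+\infty$. Up to errors smaller than every exponential, we may drop $\tilde B_2$ and $B_5$, set $y=1$, and replace $c$ by $az+\sqrt q\,h$. Then $B_1\sim e^{q/2}ze^{-az}$, while the other terms are $O(e^{-az})$. Thus $c_1=0$. It follows that $\langle U(az+\sqrt q\,h)\rangle$ decays faster than every exponential, where

$$
U(x)=-\frac{c_0}{a}\int_x^\infty D\ -\ c_3D'(x)+c_4D(x)^2 .
$$

For large $x$, $D$ is a convergent power series in $e^{-x}$ without constant term, and so is $U$. Suppose that the latter series has a first nonzero term $C_ne^{-nx}$. Then $e^{nx}U(x)$ is bounded on $\mathbb R$, and dominated convergence yields

$$
\langle U(az+\sqrt q\,h)\rangle\sim C_n\,e^{n^2q/2}e^{-naz},
$$

a contradiction. Hence $U$ vanishes for large $x$, and everywhere by analyticity.

As $x\to-\infty$, we have $\int_x^\infty D\to\infty$, $D\to1$ and $D'\to0$. This forces $c_0=0$, then $c_4=0$, and then $c_3=0$. Finally, $c_2=c_5=0$ by the first part of the proof. ∎

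Adding a signed density $\rho$ to the centroid law changes $\mathbb EB(u\cdot\xi)$ by

$$
\mathcal R[\rho,B](u)=\int\rho(\mu)\,\langle B(u\cdot\mu+h)\rangle\,d\mu .
$$

Lemma 2 allows us to control six such averages separately.

**Lemma 3.** *For any smooth even functions $Y_0,\dots,Y_5$ on $S^{k-1}$, there is a real Schwartz function $\rho$ with $\int\rho=0$ and $\mathcal R[\rho,B_i]=Y_i$ for all $i$.*

*Proof.* For even $\rho$, Fourier inversion gives

$$
\mathcal R[\rho,B_i](u)=\frac1\pi\int_0^\infty\hat B_i(\omega)\,e^{-\omega^2/2}\,\hat\rho(\omega u)\,d\omega .
$$

The transforms $\hat B_i$ are real, even and continuous, and they are independent on $(0,\infty)$ by Lemma 2. Hence there are real $\chi_j\in C_c^\infty(0,\infty)$ with

$$
\frac1\pi\int_0^\infty\hat B_i\,e^{-\omega^2/2}\chi_j\,d\omega=\mathbf 1_{i=j}.
$$

Take $\hat\rho(\omega u)=\sum_j\chi_j(\omega)Y_j(u)$. This function is real, even, smooth, compactly supported and zero near the origin. ∎

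It remains to see which fields have the Clebsch form (8). Below, $\nabla$ is the gradient on the sphere. The argument borrows Nash's use of fast oscillations [17]; see Ref. [18] for related approximations of fluid flows.

**Lemma 4.** *Every continuous odd tangent field $X$ is a uniform limit of fields $\nabla\Phi+F\nabla G$ with $\Phi,F,G$ smooth and even.*

*Proof.* We may assume that $X$ is smooth. Since $X=\sum_{i,j}X_iu_j\nabla(u_iu_j)$, it is a finite sum of terms $Y\nabla Z$ with $Y,Z$ smooth and even. Given $(\Phi,F,G)$ and one such term, set

$$
\begin{gathered}
\tilde F=F+\frac{2Y\cos nZ}{\sqrt n},\qquad \tilde G=G+\frac{\sin nZ}{\sqrt n},\\
\tilde\Phi=\Phi-\frac{F\sin nZ}{\sqrt n}-\frac{Y\sin2nZ}{2n}.
\end{gathered}
$$

Direct differentiation gives

$$
\nabla\tilde\Phi+\tilde F\nabla\tilde G=\nabla\Phi+F\nabla G+Y\nabla Z+O(n^{-1/2}).
$$

Start from zero and add the terms one at a time, taking $n$ large enough at each stage. ∎

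### Slow dynamics on the sphere

Choose $\Phi,F,G$ by Lemma 4 so that $|\nabla\Phi+F\nabla G-X|\le\delta/2$. By Lemma 3, choose $\rho_1,\rho_2$ such that, at $(\theta^\star,r^\star)$,

$$
\begin{gathered}
\mathcal R[\rho_1,B_0]=0,\qquad \mathcal R[\rho_1,B_i]=-(J\eta)_iF\quad(1\le i\le4),\\
\mathcal R[\rho_1,B_5]=G,\qquad \mathcal R[\rho_2,B_0]=\Phi .
\end{gathered}\tag{15}
$$

Because $\nu_L$ decays only polynomially, $\nu_\varepsilon=\nu_L+\varepsilon\rho_1+\varepsilon^2\rho_2$ is a probability density for small $|\varepsilon|$. Let $f_\varepsilon$ be its turnover map. All error terms below are uniform in $r\in\mathcal I$ and $u\in S^{k-1}$.

*Solving the saddle point.—* Write $m=au+m_\perp$ with $m_\perp\perp u$, and let $\Pi$ be the projection onto $u^\perp$. Eq. (2) splits into four scalar equations $\mathcal S=0$, whose left-hand sides reduce to those of Eq. (13) at $m_\perp=0$, and the tangential equation

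$$
\mathcal T:=\Pi\,\mathbb E[y\,\xi\,D(c)]-\kappa m_\perp=0 .
$$

Both $\mathcal S$ and $\mathcal T$ are $C^3$ in all variables. To see this, split the $g$-integral at $-v\cdot\xi$ and note that each derivative costs at most one power of $|\xi|$. Since $B_0'=A$ and $\nu_L$ is rotation invariant,

$$
\mathcal T\big|_{m_\perp=0}=\varepsilon\nabla\mathcal R[\rho_1,B_0]+\varepsilon^2\nabla\mathcal R[\rho_2,B_0]. \tag{16}
$$

Here $B_0$ is evaluated at $(\theta,r)$, which is held fixed in the gradient.

At $\varepsilon=0$, symmetry makes $\mathcal S$ even and $\mathcal T$ odd in $m_\perp$. The Jacobian in $(\theta,m_\perp)$ at $(\theta_0(r),0)$ is therefore block diagonal. Its first block is invertible by Lemma 1. Its second block is $-H(r)$ times the identity, where

$$
H(r)=\kappa-\mathbb E\big[D'(c)\,(u^\dagger\cdot\xi)^2\big]>0
$$

for any unit vector $u^\dagger\perp u$. The implicit function theorem and compactness give a $C^3$ solution $(\theta,m_\perp)$ as a function of $(r,u,\varepsilon)$. By the uniqueness in Proposition 1, this solution determines $f_\varepsilon$.

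*Expansion.—* Set $r=r^\star$ and $H=H(r^\star)$. Differentiating the equations at $\varepsilon=0$ and using Eq. (15) gives $J\,\partial_\varepsilon\theta=FJ\eta$ and $H\,\partial_\varepsilon m_\perp=0$. Hence

$$
\theta=\theta^\star+\varepsilon F(u)\,\eta+O(\varepsilon^2),\qquad m_\perp=O(\varepsilon^2). \tag{17}
$$

Insert this $\theta$ into Eq. (16). The derivative of $B_0$ along $\eta$ is $B_5$, so the tangential equation reads

$$
0=\varepsilon^2(F\nabla G+\nabla\Phi)-Hm_\perp+O(\varepsilon^3).
$$

Since $m_\perp$ vanishes at $\varepsilon=0$ for every $r$, we also have $\partial_rm_\perp=O(\varepsilon)$. For general $r\in\mathcal I$, it follows that

$$
m_\perp=\frac{\varepsilon^2}{H}(\nabla\Phi+F\nabla G)+O\big(\varepsilon^3+\varepsilon|r-r^\star|\big). \tag{18}
$$

The new radius is $r'=\sqrt{(a^2+|m_\perp|^2)/(R^2+s^2)}$. By Eq. (17) and the choice of $\eta$, it equals $r^\star+O(\varepsilon^2)$ at $r=r^\star$. By Lemma 1, $|\partial_rr'|\le1/2$ for small $\varepsilon$. So, for some constant $C\geq1$,

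$$
|r'-r^\star|\le\tfrac12|r-r^\star|+C\varepsilon^2 . \tag{19}
$$

*Finitely many centroids.—* Take $\varepsilon>0$ small, and consider any sequence with $|v_0|\in\mathcal I$ and

$$
|v_{t+1}-f_\varepsilon(v_t)|\le2\varepsilon^3\quad\text{whenever }|v_t|\in\mathcal I. \tag{20}
$$

By Eq. (19), $r_t$ stays in $\mathcal I$ and $|r_t-r^\star|\le2^{-t}|r_0-r^\star|+4C\varepsilon^2$. Thus $|r_t-r^\star|\le5C\varepsilon^2$ after a time $t_0$ independent of $v_0$, and from the start if $r_0=r^\star$.

The direction of $f_\varepsilon(v)$ is $u+m_\perp/a+O(|m_\perp|^2)$. At these times, Eq. (18) therefore gives

$$
u_{t+1}-u_t=\Delta\,(\nabla\Phi+F\nabla G)(u_t)+O(\varepsilon^3),\qquad \Delta=\frac{\varepsilon^2}{a^\star H}.
$$

For small enough $\varepsilon$ this implies Eq. (7), with $\Delta<\delta$.

Fix such an $\varepsilon$. Uniform measures on finite sets are dense for $W_1$. By the continuity in Proposition 1, one of them has a map within $\varepsilon^3$ of $f_\varepsilon$ on the compact set $\{|v|\in\mathcal I\}$. Its orbits satisfy Eq. (20), and so do those of all sufficiently nearby models. By Proposition 1, the same holds for the stochastic dynamics over a fixed number of steps, with probability tending to one. This proves Theorem 2. ∎

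### Rotation and chaos

*Rotation.—* Apply Theorem 2 with $k=2$, $X(u)=(-u_2,u_1)$ and small $\delta$. The angle then advances by $\Delta(1+O(\delta))$ per step. The closure of the tail of an orbit is compact, forward invariant and free of fixed points. Any continuous function attains its maximum on this set, and cannot increase in the step taken from a maximizer. This proves part (a) of the Corollary.

*Chaos.—* Let $\mathcal H$ be Smale's horseshoe [19], realized as the period map of a smooth, compactly supported planar vector field $Y(\vartheta,x)$ that is $2\pi$-periodic in $\vartheta$. We use only the following properties. The square $Q=[-1,1]^2$ contains two disjoint closed vertical strips $Q_0,Q_1$. Each strip is mapped into $\{|x_2|<1/2\}$, with one vertical side sent into $\{x_1<-2\}$ and the other into $\{x_1>2\}$.

Take a solid torus with coordinates $(\vartheta,x)$ whose cross-section contains $Q$ and the support of $Y$ in its interior, and embed it in an open hemisphere of $S^3$. Extend $\partial_\vartheta+Y$ to a smooth odd field $X$ on $S^3$, and apply Theorem 2 with small $\delta$.

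Start with $r_0=r^\star$, $\vartheta=0$ and $x\in[-1,1]\times\{0\}$, and interpolate the $u_t$ linearly in the torus coordinates. Inside the torus, $\vartheta$ increases strictly, so the successive crossings $x^{(j)}$ of $\{\vartheta=0\}$ depend continuously on the initial point. Whenever $x^{(j)}\in Q$, Eq. (7) and Gronwall's inequality show that the orbit completes another turn inside the torus, with

$$
x^{(j+1)}=\mathcal H(x^{(j)})+O(\delta).
$$

Suppose that on a closed interval of initial points, $x^{(j)}$ traces a path in $Q$ joining its two vertical sides, as it does for $j=0$. For either strip, some subpath crosses that strip from side to side. Along this subpath, $x^{(j+1)}$ runs between $\{x_1<-1\}$ and $\{x_1>1\}$ within $\{|x_2|<1\}$. On a smaller closed interval it therefore crosses $Q$ again. Intersecting these nested intervals shows that every infinite binary sequence is the itinerary of some orbit through $Q_0$ and $Q_1$.

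Each turn takes $O(1/\Delta)$ steps. The crossings are uniformly transverse, so there is $d>0$ such that two of these orbits that stay within distance $d$ of each other have the same itinerary during that time. We thus obtain $2^n$ orbits that are $d$-separated within $O(n/\Delta)$ steps. The topological entropy of $f$ on the forward-invariant set $\{|v|\in\mathcal I\}$ is therefore positive, which proves part (b). ∎
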